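\documentclass[12pt]{article}
\usepackage[numbers]{natbib}
\usepackage{amssymb, amsmath, amsthm, bm, fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\bI}{\mathbb{I}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bt}{\bm{t}}
\newcommand{\bo}{\bm{0}}
\newcommand{\pf}[1]{\medskip\noindent{\sc Proof of #1.}}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\cum}{cum}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Realizable estimation of higher-order spectra\\ with lag-windows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A positive definite lag-window turns every autocovariance function into another autocovariance function. For every even $S\ge4$, we determine all families of lag-windows that do the same for the cumulant functions of orders $2,\ldots,S$ jointly. They are the expected power sums of certain random systems of tapers. No decaying family of this kind is consistent: at least a quarter of the trispectrum is lost, and the largest fraction that can be retained is of exact order $1/S$. For windows generated by a single taper, with $S$ divisible by four, the optimal fraction is $4\gamma/S$, where $\gamma=0.68698\ldots$ is the constant of Garsia, Rodemich and Rumsey.
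\end{abstract}

\section{Introduction}

Spectra of all orders are commonly estimated by multiplying the sample cumulants by a lag-window and taking the Fourier transform \cite{BR67}. At order two, the choice of window involves a familiar compromise. By Schur's product theorem, a positive definite window always returns the spectrum of some time series. A flat-top window gives up this guarantee in exchange for a much smaller bias \cite{PR95}. In extending flat-top windows to all orders, Berg and Politis \cite{BP} point out that negative estimates are a concern only at order two, because the higher spectra are complex-valued.

Spectra of different orders are, however, used together, and they constrain one another. The variance of a quadratic statistic, for example, involves both the spectrum and the trispectrum, and it cannot be negative. The proper analogue of nonnegativity is that the estimates of orders $2,\ldots,S$ be \emph{realizable}, that is, that they all belong to one time series. Which lag-windows guarantee this?

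For $S=3$ there is a simple example: Bartlett's window together with the hexagonal pyramid from which a flat-top window is built in \cite{BP}. We answer the question completely for every even $S\ge4$, and find that this example has no successor. A decaying family with the guarantee must multiply the trispectrum by a factor of at most $3/4$, however large the bandwidth. The factor can be kept above $0.686$ when $S=4$, and its optimal value is of order $1/S$ in general. For the classical construction of windows from a single taper we find the optimal factor exactly whenever $4$ divides $S$.

We know of no earlier characterization beyond the second order. The symmetries required of each individual window are described in \cite{Berg08}. Corrections that make flat-top estimates positive semidefinite are given in \cite{Politis11}, for second-order spectra. The recent work \cite{TZHW} obtains minimax rates for flat-top tapering of cumulant tensors. Marcinkiewicz's theorem \cite{Marc39} is the classical obstruction to editing cumulants, and Mattner \cite{Mattner99} characterizes cumulants as additive functionals. Both concern the whole sequence of cumulants, whereas only finitely many orders are involved here.

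Our proofs borrow three ideas. Extracting a random point configuration and a Gaussian remainder from an exchangeable array is in the spirit of Kallenberg \cite{Kall73}. The bound of order $1/S$ uses the Chebyshev--Markov method of bounding an atom by moments \cite{Akh65}. The sharp constant rests on a trace argument modelled on Landau's density theorem \cite{Landau67}.

Section 2 gives the characterization. Its consequences for the trispectrum are derived in Section 3. Section 4 treats the dependence on $S$, windows generated by one taper, and windows that work at all orders. The proofs are collected in the appendix.

\section{Validity of a general family of lag-windows}

Let $\bm X_t=(X_t^{(1)},\ldots,X_t^{(r)})'$, $t\in\bZ$, be a real, strictly stationary time series with finite moments of order $S$. For $\bt=(t_1,\ldots,t_s)$ write
\[
C_s^X(\bt)=\cum\big(X^{(a_1)}_{t_1},\ldots,X^{(a_s)}_{t_s}\big).
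\]
The component indices $a_1,\ldots,a_s$ are suppressed, and identities between cumulants are meant to hold for all their values. We keep all $s$ time arguments, so that the symmetries of a cumulant function are simply permutation and translation.

Let $\bI$ be $\bZ$ or $\bR$. A \emph{family of lag-windows} on $\bI$ is a list $(\lambda_2,\ldots,\lambda_S)$ of continuous functions $\lambda_s:\bI^s\to\bR$, each invariant under permutations and common translations of its arguments. We write $\lambda_2(t-u)$ for $\lambda_2(t,u)$ and fix the scale by requiring $\lambda_2(0)=1$. The values $\lambda_s(\bo)$, $s\ge3$, are left free.

A family on $\bZ$ is \emph{valid} if, for every $r$ and every series $\bm X_t$ as above, there is a stationary series $\bm Y_t$ with
\begin{equation}\label{eq:valid}
C_s^Y(\bt)=\lambda_s(\bt)\,C_s^X(\bt),\qquad \bt\in\bZ^s,\quad 2\le s\le S.
\end{equation}
A family on $\bR$ is \emph{valid} if the windows $\lambda_s(\bt/M)$ form a valid family on $\bZ$ for every bandwidth $M>0$.

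Given data $x_1,\ldots,x_N$, let $\widehat C_s$ be the circular sample cumulants. These are the cumulants of the stationary series obtained by extending the data periodically and choosing the origin uniformly at random. The lag-window estimate of the $s$-th order spectrum is the Fourier transform of
\begin{equation}\label{eq:est}
\lambda_s(\bt/M)\,\widehat C_s(\bt).
\end{equation}

A \emph{taper system} for $\lambda_2$ is a finite or countable collection $\Pi=\{g_k\}$ of nonzero functions $g_k:\bI\to\bR$, possibly empty and with repetitions allowed, such that
\begin{equation}\label{eq:bessel}
\lambda_2(t-u)-\sum_k g_k(t)g_k(u)\quad\text{is a positive semidefinite kernel.}
\end{equation}
Its \emph{power sums} are
\[
p_s(\bt)=\sum_k g_k(t_1)\cdots g_k(t_s),\qquad s\ge2 .
\]
Since $\sum_kg_k(t)^2\le1$, these converge absolutely and $|p_s|\le1$. A random taper system is \emph{stationary} if its law is unchanged when all tapers are translated by the same amount. The measurable structure is described in Lemma \ref{lem:compact}.

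\begin{theorem}\label{thm:main}
Let $m\ge2$. For a family $(\lambda_2,\ldots,\lambda_{2m})$ on $\bZ$ or on $\bR$, the following are equivalent.
\begin{itemize}
\item[(i)] The family is valid.
\item[(ii)] There is a stationary random taper system for $\lambda_2$ such that
\begin{equation}\label{eq:rep}
p_s=\lambda_s\ \text{ a.s. for }3\le s\le m,\qquad \E p_s=\lambda_s\ \text{ for }m<s\le 2m.
\end{equation}
\end{itemize}
For a family on $\bR$ they are also equivalent to the following.
\begin{itemize}
\item[(iii)] There are bandwidths $M=M_N\to\infty$ with $M/N\to0$ such that, for every $N$ and every scalar sample of length $N$, the functions (\ref{eq:est}), $2\le s\le2m$, are the cumulants of some time series.
\end{itemize}
\end{theorem}

\begin{remark}
Under (ii), the series in (\ref{eq:valid}) can be taken to be $\sum_kg_k(t)\bm X_{k,t}$ plus a conditionally Gaussian term, where the $\bm X_{k,\cdot}$ are independent centered copies of $\bm X$. The theorem says that every valid family arises from this one operation. When $m=2$, the only almost sure requirement is (\ref{eq:bessel}).
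\end{remark}

\begin{remark}
The proof that (iii) implies (ii) uses only periodic trains of unit pulses as data, and only the limits of their sample moments at lags of size $O(M)$. It therefore applies equally to the usual noncircular sample cumulants.
\end{remark}

\begin{remark}\label{rmk:three}
Order three is different, because cumulants of orders two and three are central moments. Let $U$ be uniform on $[0,1]$ and let $g_k$ be the indicator of $[k+U,k+1+U)$. For $s=2,3$, the series $\sum_kg_k(t/M)\bm X_{k,t}$ has cumulants $\lambda_s(\bt/M)C_s^X(\bt)$, where
\[
\lambda_s(\bt)=\big(1-\max_{i,j}|t_i-t_j|\big)^+ .
\]
Thus Bartlett's window and the pyramid $\lambda_{\rm rp}$ of \cite{BP} form a valid pair, with $\lambda_3(\bo)=1$.
\end{remark}

\section{Trispectrum}

Suppose the fourth-order cumulants are absolutely summable over the lags and $\lambda_4$ is bounded. By dominated convergence, the smoothed trispectrum tends to $\lambda_4(\bo)$ times the true one as $M\to\infty$. Consistency therefore requires $\lambda_4(\bo)=1$. The next theorem rules this out for decaying valid families. It does so even if we ask only for nonnegative variances when the tapered cumulants are substituted in the formula
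\begin{equation}\label{eq:quad}
\cov(X_aX_b,X_cX_d)=C_2(a,c)C_2(b,d)+C_2(a,d)C_2(b,c)+C_4(a,b,c,d)
\end{equation}
for a centered scalar series.

\begin{theorem}\label{thm:tri}
Let $(\lambda_2,\lambda_3,\lambda_4)$ be a family of lag-windows.
\begin{itemize}
\item[(i)] If the family is valid, on $\bZ$ or on $\bR$, then for every lag $\tau$
\[
\lambda_3(\bo)^2\le\lambda_4(\bo)\le\frac34+\frac14\,\big|2\lambda_2(\tau)^2-1\big| .
\]
\item[(ii)] Among valid families on $\bR$ for which $\lambda_2$ takes the value $1/\sqrt2$, the maximum of $\lambda_4(\bo)$ is $3/4$.
\item[(iii)] Suppose the family is on $\bR$, $\lambda_2$ takes the value $1/\sqrt2$, and
\[
\lambda_4(\bo)>\frac{3+\sqrt{17}}8=0.890\ldots.
\]
Then for every large $M$ there are a centered scalar stationary series and a quadratic form in two of its values whose variance, computed from (\ref{eq:quad}) with $\lambda_s(\bt/M)C_s(\bt)$ in place of $C_s(\bt)$, is negative.
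\end{itemize}
\end{theorem}

\begin{remark}
Every continuous $\lambda_2$ that vanishes at infinity takes the value $1/\sqrt2$. Part (iii) thus applies to flat-top families and to classical families with nonnegative spectral windows alike.
\end{remark}

\begin{remark}
Letting the shape of the window change with $N$ does not help. Consider a valid family on $\bZ$ with $\lambda_2(\tau)\to0$, and put $\delta=(2-2\lambda_2(1))^{1/2}$. Positive definiteness gives $|\lambda_2(\tau+1)-\lambda_2(\tau)|\le\delta$, so some $\lambda_2(\tau)^2$ lies within $\delta$ of $1/2$. Hence $\lambda_4(\bo)\le3/4+\delta/2$. Consistency at order two forces $\delta\to0$.
\end{remark}

\section{Spectra of higher order}

The loss grows with the number of orders that are to be realized together.

\begin{theorem}\label{thm:decay}
Let $m\ge2$ and let $(\lambda_2,\ldots,\lambda_{2m})$ be a valid family on $\bR$ with $\lambda_2$ vanishing at infinity. Then
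\[
\sup_{\bt}|\lambda_s(\bt)|\le\Big(\frac6{m-1}\Big)^{(s-2)/2},\qquad 3\le s\le2m .
\]
\end{theorem}

For a matching construction we turn to the windows associated with averaging over tapered segments, as in Welch's method \cite{Welch67}. Let $g$ be real, bounded and integrable with $\int g^2=1$, let $\rho>0$, and put
\begin{equation}\label{eq:single}
\lambda_s(\bt)=\rho^{1-s/2}\int_{\bR} g(t_1-u)\cdots g(t_s-u)\,du,\qquad s\ge2 .
\end{equation}
Here $\rho$ represents the number of segments per unit time. The Bartlett and Parzen windows are of this form, as is the pyramid of Remark \ref{rmk:three}. Write $\hat g(\omega)=\int g(t)e^{-2\pi i\omega t}dt$, and let $|\Omega|$ be the Lebesgue measure of the open set $\Omega=\{\hat g\ne0\}$.

Define
\begin{equation}\label{eq:gamma}
\gamma=\sup\big\{\|h*h\|_2^2:\ h\ge0,\ \|h\|_2=1,\ h=0\text{ outside }[-\tfrac12,\tfrac12]\big\}.
\end{equation}
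Equivalently, $\gamma$ is the largest value of $\int|\varphi|^2$ over continuous positive definite $\varphi$ supported in $[-1,1]$ with $\varphi(0)=1$. This problem was studied by Garsia, Rodemich and Rumsey \cite{GRR}, and $\gamma=0.68698\ldots$. A constant $h$ gives $2/3$, and $h(x)\propto23-36x^2$ already gives more than $0.6869$. The proofs use only the definition (\ref{eq:gamma}).

\begin{theorem}\label{thm:single}
Let $m\ge2$ and let $(\lambda_2,\ldots,\lambda_{2m})$ be given by (\ref{eq:single}).
\begin{itemize}
\item[(i)] If $\Omega\subset[-\rho/m,\rho/m]$, the family is valid. Among these families, $\lambda_4(\bo)$ comes arbitrarily close to $2\gamma/m$.
\item[(ii)] If $m$ is even and the family is valid, then $|\Omega|\le2\rho/m$ and $\lambda_4(\bo)\le2\gamma/m$.
\end{itemize}
\end{theorem}

\begin{remark}
A compactly supported taper has $|\Omega|=\infty$. So the Bartlett and Parzen tapers fail at order four for every $\rho$, that is, however strongly the trispectrum is shrunk.
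\end{remark}

\begin{remark}
Let $\theta_m$ be the supremum of $\lambda_4(\bo)$ over all valid families $(\lambda_2,\ldots,\lambda_{2m})$ on $\bR$ with $\lambda_2$ vanishing at infinity. Theorems \ref{thm:tri}--\ref{thm:single} give
\begin{equation}\label{eq:theta}
\frac{2\gamma}{m}\le\theta_m\le\min\Big(\frac34,\ \frac6{m-1}\Big).
\end{equation}
We have not determined $\theta_m$ exactly. The family used to attain $3/4$ in Theorem \ref{thm:tri}(ii) is periodic, so it does not settle the case $m=2$.
\end{remark}

By Theorem \ref{thm:decay}, a decaying family on $\bR$ that is valid at all orders has $\lambda_s\equiv0$ for $s\ge3$. At a fixed bandwidth there are other solutions, and they can be listed.

\begin{theorem}\label{thm:all}
Let $\lambda_2,\lambda_3,\ldots$ be lag-windows on $\bZ$ with $\lambda_2$ vanishing at infinity. Then $(\lambda_2,\ldots,\lambda_S)$ is valid for every $S$ if and only if there are at most countably many $g_j\in\ell_2(\bZ)$ whose integer translates together form a taper system for $\lambda_2$, and
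\[
\lambda_s(\bt)=\sum_j\sum_{u\in\bZ}g_j(t_1-u)\cdots g_j(t_s-u),\qquad s\ge3 .
\]
\end{theorem}

\section{Conclusions}

The lag-windows that preserve realizability up to a given even order are exactly those produced by random systems of tapers as in (\ref{eq:rep}). From the fourth order on, no decaying family among them is consistent. The usual reason for preferring a classical window to a flat-top one, a guarantee that holds for every sample, is therefore unavailable once the trispectrum is estimated along with the spectrum. An estimator that is both consistent and always realizable must do more than multiply each sample cumulant by a fixed weight. The exact constant in (\ref{eq:theta}) and the characterization for odd $S$ remain open.

\appendix

\section{Technical proofs}

Suppose for the moment that $\lambda_2$ is positive definite, as it must be if a taper system exists. Choose unit vectors $v_t$, $t\in\bI$, with dense span in a separable real Hilbert space $H$ and with $\langle v_t,v_u\rangle=\lambda_2(t-u)$. Condition (\ref{eq:bessel}) says precisely that
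\begin{equation}\label{eq:bessel2}
g_k(t)=\langle e_k,v_t\rangle,\qquad\text{where}\quad \sum_k\langle e_k,v\rangle^2\le\|v\|^2\quad\text{for all }v\in H .
\end{equation}
In particular $\sum_k(g_k(t)-g_k(u))^2\le2-2\lambda_2(t-u)$, so the tapers and the power sums are continuous. If $\lambda_2$ vanishes at infinity, then $v_t\to0$ weakly, and every taper vanishes at infinity.

Let $K$ be the set of functions $t\mapsto\langle e,v_t\rangle$ with $\|e\|\le1$. Under pointwise convergence it is homeomorphic to the unit ball of $H$ with its weak topology, so it is compact and metrizable. We regard a taper system as a counting measure on $K\setminus\{0\}$ and give the set $\cF$ of all taper systems the vague topology.

\begin{lemma}\label{lem:compact}
The space $\cF$ is compact and metrizable, and each translation acts continuously on it. For $s\ge3$ and fixed $\bt$, the power sum $p_s(\bt)$ is a continuous function on $\cF$.
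\end{lemma}

\pf{Lemma \ref{lem:compact}} The open sets $\{g:|g(t)|>\epsilon\}$ cover $K\setminus\{0\}$, and each contains at most $\epsilon^{-2}$ members of any taper system. So $\cF$ is relatively compact in the metrizable space of locally finite counting measures. It is closed, because for each finite linear combination $\ell$ of point evaluations the sum $\sum_k\ell(g_k)^2$ is vaguely lower semicontinuous. Translations are homeomorphisms of $K\setminus\{0\}$ that preserve (\ref{eq:bessel}).

In $p_s(\bt)$, replace the factor $g(t_1)$ by $\operatorname{sign}(g(t_1))(|g(t_1)|-\epsilon)^+$. The summand becomes a continuous function with compact support in $K\setminus\{0\}$, and the sum changes by at most $\epsilon\sum_k|g_k(t_2)g_k(t_3)|\le\epsilon$. Thus $p_s(\bt)$ is a uniform limit of continuous functions. \qed

\medskip
The next lemma is the main step towards necessity in Theorem \ref{thm:main}. It does not assume that $\lambda_2$ is positive definite. For a tuple $\bt$ of length $s$ we abbreviate $\lambda_s(\bt)$ to $\lambda(\bt)$.

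\begin{lemma}\label{lem:freeze}
Let $T\subset\bI$ be finite. Suppose that for each $r$ there are centered random vectors $W_1,\ldots,W_r\in\bR^T$, with finite moments of order $2m$, such that
\begin{equation}\label{eq:array}
\cum\big(W_{i_1}(t_1),\ldots,W_{i_s}(t_s)\big)=(-1)^{b-1}(b-1)!\,\lambda(\bt)\,r^{-b}+O(r^{-b-1})
\end{equation}
uniformly for $2\le s\le2m$, where $b$ is the number of distinct values among $i_1,\ldots,i_s$. Put $P(\bt)=\sum_{i=1}^rW_i(t_1)\cdots W_i(t_s)$. If $\bt^1,\ldots,\bt^n$ are tuples from $T$, each of length at least two and of total length at most $2m$, then
\[
\E\big[P(\bt^1)\cdots P(\bt^n)\big]\longrightarrow\lambda(\bt^1)\cdots\lambda(\bt^n)\qquad(r\to\infty).
\]
\end{lemma}

\pf{Lemma \ref{lem:freeze}} We use the Leonov--Shiryaev formula \cite[Theorem 2.3.2]{Brill81}. For a table of random variables, the joint cumulant of the row products is the sum, over indecomposable partitions of the table, of the product of the cumulants of the blocks. A partition is indecomposable if no proper nonempty set of rows is a union of blocks.

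Expand $\cum(P(\bt^1),\ldots,P(\bt^n))$ as a sum over $(i_1,\ldots,i_n)$. Apply the formula to the table whose $l$-th row lists $W_{i_l}(t)$ for $t$ in $\bt^l$. The coincidences among the indices define a partition $\sigma$ of $\{1,\ldots,n\}$. If $\sigma$ has $b$ blocks, it arises from $r^b(1+O(1/r))$ index vectors.

A partition of the table with a singleton block contributes zero. By (\ref{eq:array}), any other partition contributes $O(r^{-\sum_Bb(B)})$, where $b(B)$ counts the distinct indices in the block $B$. Now $\sum_Bb(B)\ge b$, with equality only if no index occurs in two blocks. In that case each row lies within one block, and indecomposability forces the whole table to be a single block. Consequently
\[
\cum\big(P(\bt^1),\ldots,P(\bt^n)\big)\longrightarrow
\lambda(\bt^1,\ldots,\bt^n)\sum_\sigma(-1)^{|\sigma|-1}(|\sigma|-1)!\,,
\]
where $\lambda$ is evaluated at the concatenated tuple. The last sum is the $n$-th cumulant of the constant $1$, so it equals $1$ for $n=1$ and $0$ for $n\ge2$. Converting cumulants to moments gives the lemma. \qed

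\pf{Theorem \ref{thm:main}} We first show that (ii) implies (i). It suffices to work on $\bZ$, since a system on $\bR$ gives one on $\bZ$ through $g_k(t/M)$. Center $\bm X$, and let $\bm X_{k,\cdot}$ be independent copies of it, independent of $\Pi$. Given $\Pi$, let $\bm Z$ be a centered Gaussian series, independent of these copies, with covariance
\[
\big(\lambda_2(t-u)-p_2(t,u)\big)\,C_2^X(t,u).
\]
This is a covariance by (\ref{eq:bessel}) and Schur's product theorem. Put
\[
\bm Y_t=\sum_kg_k(t)\bm X_{k,t}+\bm Z_t .
\]
Since $\sum_kg_k(t)^2\le1$, the Marcinkiewicz--Zygmund inequality shows that, given $\Pi$, the sum converges in $L_{2m}$ with a bound independent of $\Pi$. Translating $\Pi$ translates the conditional law of $\bm Y$, so $\bm Y$ is stationary.

Given $\Pi$, the series $\bm Y$ is centered, and its cumulants are $\lambda_2C_2^X$ at order two and $p_sC_s^X$ at orders $s\ge3$. A conditional moment of order at most $2m$ is a sum of products of these. Each product has at most one factor of order greater than $m$, and by (\ref{eq:rep}) all its other factors are deterministic. Taking expectations therefore replaces each $p_s$ by $\lambda_s$. This proves (\ref{eq:valid}).

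On $\bR$, (i) implies (iii), because the $\widehat C_s$ are the cumulants of a stationary series. It remains to derive (ii), from (i) on $\bZ$ and from (iii) on $\bR$.

\medskip\noindent\emph{Step 1: the test series.} Fix a finite $T\subset\bI$. Let $I$ be uniform on $\{1,\ldots,r\}$ and put $\xi_i=1\{I=i\}$. The moment $\E\xi_{i_1}\cdots\xi_{i_s}$ is $1/r$ if all indices agree and $0$ otherwise. Hence, if there are $b$ distinct indices,
\[
\cum(\xi_{i_1},\ldots,\xi_{i_s})=(-1)^{b-1}(b-1)!\,r^{-b}+O(r^{-b-1}).
\]
On $\bZ$, apply (i) to the series $\bm X_t=(\xi_1,\ldots,\xi_r)'$, which is constant in time. The centered variables $W_i(t)=Y_t^{(i)}-\E Y_t^{(i)}$ satisfy (\ref{eq:array}).

On $\bR$, apply (iii) to the data $x_j=1\{r\text{ divides }j\}$, and call the resulting series $Y$. Put $n(t,i)=r\lfloor Mt/r\rfloor+i$ for $t\in T$ and $1\le i\le r$. The circular sample moment at times $n(t_1,i_1),\ldots,n(t_s,i_s)$ is
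\[
\E\xi_{i_1}\cdots\xi_{i_s}+O\big((M+r)/N\big),
\]
and $n(t,i)/M\to t$. So for fixed $r$, the cumulants of $W_i(t)=Y_{n(t,i)}-\E Y_{n(t,i)}$ tend to $\lambda(\bt)\cum(\xi_{i_1},\ldots,\xi_{i_s})$ as $N\to\infty$. Choosing $N$ so that all the errors are below $r^{-2m-1}$ gives (\ref{eq:array}) again.

\medskip\noindent\emph{Step 2: an approximate representation on $T$.} Put
\[
A=\sum_iW_iW_i',\qquad L=\big(\lambda_2(t-u)\big)_{t,u\in T}.
\]
Lemma \ref{lem:freeze} shows that $P(\bt)\to\lambda(\bt)$ in $L_2$ for tuples of length $2,\ldots,m$, and that $\E P(\bt)\to\lambda(\bt)$ for lengths up to $2m$. In particular $A\to L$ in probability, so $L$ is positive semidefinite. As $T$ was arbitrary, $\lambda_2$ is positive definite, and $H$ and $\cF$ are defined.

The lemma also gives $\E(\tr A)^m\to(\tr L)^m$. Together with convergence in probability, this makes $(\tr A)^m$ uniformly integrable. It follows that the Frobenius norm $D=\|A^{1/2}-L^{1/2}\|$ tends to zero in $L_{2m}$.

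Let $z_i=A^{-1/2}W_i$, the inverse being taken on the range of $A$, and let $\widetilde W_i=L^{1/2}z_i$. The matrix $\sum_iz_iz_i'$ is an orthogonal projection, so
\[
\sum_i\|W_i-\widetilde W_i\|^2\le D^2,\qquad \sum_i\|\widetilde W_i\|^2\le\tr L .
\]
Let $\widetilde P(\bt)$ be the power sums of the $\widetilde W_i$. Replacing one factor at a time and using the Cauchy--Schwarz inequality, we get
\[
|P(\bt)-\widetilde P(\bt)|\le s\,D\,\max(\tr A,\tr L)^{(s-1)/2}.
\]
By H\"older's inequality this tends to zero in $L_1$ for $2\le s\le2m$.

The columns of $L^{1/2}$ have the same inner products as the vectors $v_t$, $t\in T$. So there is a contraction $J:\bR^T\to H$ that sends the $t$-th column to $v_t$ and vanishes on the kernel of $L$. The functions $g_i(t)=\langle Jz_i,v_t\rangle$, $t\in\bI$, satisfy (\ref{eq:bessel2}) and agree with $\widetilde W_i$ on $T$. After discarding zero functions we have a random element of $\cF$ for each $r$. For $\bt\in T^s$, its power sums satisfy $p_s(\bt)\to\lambda_s(\bt)$ in probability when $s\le m$, and $\E p_s(\bt)\to\lambda_s(\bt)$ when $s\le2m$.

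\medskip\noindent\emph{Step 3: passage to the limit.} Let $\mathcal P_T$ be the set of laws on $\cF$ under which (\ref{eq:rep}) holds for all arguments in $T$. The conditions can be written as $\E(p_s(\bt)-\lambda_s(\bt))^2=0$ and $\E p_s(\bt)=\lambda_s(\bt)$. By Lemma \ref{lem:compact}, $\mathcal P_T$ is therefore convex and weakly compact. It is nonempty, since it contains every limit point of the laws from Step 2.

These sets decrease as $T$ grows, so their intersection is nonempty. The intersection is also compact, convex and invariant under translations. By the Markov--Kakutani fixed point theorem it contains a stationary law. Under this law, the almost sure identities hold for all $\bt$ simultaneously, by continuity in $\bt$. This proves (ii). \qed

\pf{Theorem \ref{thm:tri}} We use the identity
\begin{equation}\label{eq:trig}
\cos^4\Big(\phi-\frac\alpha2\Big)+\cos^4\Big(\phi+\frac\alpha2\Big)
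=\frac34+\cos\alpha\cos2\phi+\frac14\cos2\alpha\cos4\phi .
\end{equation}

\pf{{\rm (i)}} Take the taper system given by Theorem \ref{thm:main}. We have $p_3(\bo)^2\le p_2(\bo)p_4(\bo)\le p_4(\bo)\le1$. This gives the first inequality, and also the second when $|\lambda_2(\tau)|=1$.

Otherwise let $\cos\alpha=\lambda_2(\tau)$, and choose coordinates in the plane spanned by $v_0$ and $v_\tau$ so that these vectors have angles $\pm\alpha/2$. Let $w_k=R_k(\cos\phi_k,\sin\phi_k)'$ be the projection of $e_k$ on this plane. By (\ref{eq:bessel2}), the matrix $\sum_kw_kw_k'$ is at most the identity. In particular $R_k\le1$.

Put $c=\frac34+\frac14|\cos2\alpha|$. The function $c+\cos\alpha\cos2\phi$ dominates (\ref{eq:trig}), so it is nonnegative. Hence $B=\operatorname{diag}(c+\cos\alpha,\,c-\cos\alpha)$ is positive semidefinite, and
\[
\sum_k\big(g_k(0)^4+g_k(\tau)^4\big)\le\sum_kR_k^2(c+\cos\alpha\cos2\phi_k)=\sum_kw_k'Bw_k\le\tr B=2c .
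\]
The left side has expectation $2\lambda_4(\bo)$.

\pf{{\rm (ii)}} The upper bound follows from (i). For equality, take the two tapers $\cos(t+U)$ and $\sin(t+U)$, with $U$ uniform on $[0,2\pi]$. They form a stationary taper system for $\lambda_2(t)=\cos t$. The family with $\lambda_3=\E p_3$ and $\lambda_4=\E p_4$ is valid by Theorem \ref{thm:main}, and $\lambda_4(\bo)=\E(\cos^4U+\sin^4U)=3/4$.

\pf{{\rm (iii)}} Let $\lambda_2(\tau)=1/\sqrt2$, and now let $v_0,v_\tau\in\bR^2$ be the unit vectors with angles $\pm\pi/8$. Define a linear functional $\cL$ on quartic forms in $w\in\bR^2$ by
\[
\cL\Big(\prod_{l=1}^4\langle w,v_{t_l}\rangle\Big)=\lambda_4(\bt),\qquad \bt\in\{0,\tau\}^4 .
\]
Take $X_t\equiv\xi$, where $\xi$ is centered with variance $1$. Its fourth cumulant $\kappa$ can be any number in $[-2,\infty)$. For symmetric coefficients $q_{tu}$, $t,u\in\{0,\tau\}$, put $B=\sum q_{tu}v_tv_u'$. Every symmetric $2\times2$ matrix arises in this way. With the windows evaluated at the points $0$ and $\tau$, formula (\ref{eq:quad}) assigns to the quadratic form with these coefficients the variance
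\begin{equation}\label{eq:plug}
2\tr B^2+\kappa\,\cL\big((w'Bw)^2\big).
\end{equation}

Suppose that (\ref{eq:plug}) is always nonnegative. Then $0\le\cL((w'Bw)^2)\le\tr B^2$ for all $B$. With $y_0=(w_1^2+w_2^2)/\sqrt2$ and $y_1=(w_1^2-w_2^2)/\sqrt2$, the matrix $(\cL(y_iy_j))$ therefore lies between zero and the identity. By (\ref{eq:trig}) with $\alpha=\pi/4$,
\[
2\lambda_4(\bo)=\cL\big(\tfrac32y_0^2+\sqrt2\,y_0y_1\big).
\]
The quadratic form in $(y_0,y_1)$ on the right has eigenvalues $(3\pm\sqrt{17})/4$, of which only one is positive. So $2\lambda_4(\bo)\le(3+\sqrt{17})/4$, contrary to the hypothesis.

Thus (\ref{eq:plug}) is negative for some $\kappa$ and $q$. By continuity of the windows, the same choice gives a negative variance at the times $0$ and $\lfloor M\tau\rfloor$ for all large $M$. \qed

\pf{Theorem \ref{thm:decay}} Take the taper system given by Theorem \ref{thm:main}, and fix a nonempty realization with $p_s=\lambda_s$ for $3\le s\le m$. The tapers are continuous and vanish at infinity. Their values, together with $0$, therefore fill an interval with endpoints $-b\le0\le a$. For each $t$, consider the probability measure
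\[
\mu_t=\sum_kg_k(t)^2\,\delta_{g_k(t)}+\big(1-p_2(t,t)\big)\delta_0
\]
on $[-b,a]$. For $1\le j\le m-2$ its $j$-th moment is $p_{j+2}(t,\ldots,t)=\lambda_{j+2}(\bo)$, which does not depend on $t$.

Parametrize the interval by $x(\phi)=\frac{a-b}2+\frac{a+b}2\cos\phi$. Let
\[
F(\phi)=\sum_{|j|\le m-2}\Big(1-\frac{|j|}{m-1}\Big)e^{ij\phi}
\]
be the Fej\'er kernel, so that $F\ge0$, $F(0)=m-1$ and $\int_{-\pi}^\pi F=2\pi$. For $0<\psi<\pi$, the formula
\[
Q_\psi(x(\phi))=F(\phi-\psi)+F(\phi+\psi)
\]
defines a polynomial $Q_\psi$ of degree at most $m-2$ that is nonnegative on $[-b,a]$.

Some $\mu_t$ gives mass at least $x(\psi)^2$ to the point $x(\psi)$. For this $t$,
\[
(m-1)\,x(\psi)^2\le\int Q_\psi\,d\mu_t=\int Q_\psi\,d\mu_0 .
\]
Integrate over $\psi\in(0,\pi)$. Since $\int_0^\pi Q_\psi(x)\,d\psi=2\pi$ for every $x\in[-b,a]$, we obtain
\[
(m-1)\,\frac{3a^2-2ab+3b^2}8\le2 .
\]
The fraction equals $a^2/3+(a-3b)^2/24$ and is symmetric in $a$ and $b$. Hence $\max(a,b)^2\le6/(m-1)$. Finally,
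\[
|p_s(\bt)|\le\max(a,b)^{s-2}\sum_k|g_k(t_1)g_k(t_2)|\le\Big(\frac6{m-1}\Big)^{(s-2)/2}.
\]
This also holds for the empty system, and taking expectations proves the theorem. \qed

\pf{Theorem \ref{thm:single}} Note that $\lambda_4(\bo)=\|g\|_4^4/\rho=\|\hat g*\hat g\|_2^2/\rho$.

\pf{{\rm (i)}} Since $\hat g$ has compact support, we may take $g$ continuous. With $U$ uniform on $[0,1]$, put
\[
g_k(t)=\rho^{-1/2}g\big(t-(k+U)/\rho\big),\qquad k\in\bZ .
\]
This collection is stationary, and $\E p_s=\lambda_s$ for all $s\ge2$.

For $2\le s\le m$, the function $u\mapsto\prod_lg(t_l-u)$ is integrable. Its Fourier transform is continuous and supported in $[-\rho,\rho]$, so it vanishes at the nonzero multiples of $\rho$. As a function of $U$, the power sum $p_s(\bt)$ therefore has no nonconstant Fourier coefficients. So almost surely $p_s(\bt)=\lambda_s(\bt)$ for all rational $\bt$ and $2\le s\le m$. The case $s=2$ and Fatou's lemma give (\ref{eq:bessel}), and the identities then extend to all $\bt$ by continuity. The family is valid by Theorem \ref{thm:main}.

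By Riesz's rearrangement inequality \cite[Theorem 3.7]{LL01}, $\|h*h\|_2$ does not decrease when $h$ is replaced by the symmetric decreasing rearrangement of $|h|$. The supremum in (\ref{eq:gamma}) is thus approached by even functions. By approximation in $L_2$ it is also approached by smooth even functions supported in $[-\frac12,\frac12]$. Taking $\hat g=h$ and $\rho=m/2$ gives values of $\lambda_4(\bo)$ arbitrarily close to $2\gamma/m$.

\pf{{\rm (ii)}} Let $m=2n$, and let $\{g_k\}$ be a taper system given by Theorem \ref{thm:main}. We do not assume that its members are translates of $g$. For a homogeneous polynomial $Q$ in finitely many point evaluations, put
\[
F_Q(u)=Q\big(\rho^{-1/2}g(\cdot-u)\big).
\]
By (\ref{eq:rep}) and (\ref{eq:single}),
\begin{equation}\label{eq:mean}
\E\sum_kQ(g_k)=\rho\int F_Q\qquad\text{if }\deg Q=4n,
\end{equation}
and almost surely
\begin{equation}\label{eq:frame}
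\sum_kQ(g_k)^2\le\rho\int F_Q^2\qquad\text{for all $Q$ of degree }n.
\end{equation}
For $n=1$ the latter is (\ref{eq:bessel}). For $n\ge2$ it holds with equality, because $p_{2n}=\lambda_{2n}$.

Let $V$ be the closure in $L_2(\bR)$ of the functions $F_Q$ with $Q$ of degree $n$. Choose $Q_1,Q_2,\ldots$ of degree $n$ such that the $F_{Q_j}$ form an orthonormal basis of $V$. Applying (\ref{eq:frame}) to their finite linear combinations gives $\sum_jQ_j(g_k)^2\le\rho$ for every $k$. A second use of (\ref{eq:frame}) yields
\[
\sum_kQ_1(g_k)^2\sum_{j\le J}Q_j(g_k)^2\le\rho^2 .
\]
Take expectations by (\ref{eq:mean}) and let $J\to\infty$. This gives
\begin{equation}\label{eq:trace}
\int F_{Q_1}^2\sum_jF_{Q_j}^2\le\rho .
\end{equation}

The space $V$ is closed and translation invariant. Its complexification thus consists of all $L_2$ functions whose Fourier transforms vanish almost everywhere outside some measurable set $\Delta$ \cite[Theorem 9.17]{Rudin87}. The left side of (\ref{eq:trace}) is the squared Hilbert--Schmidt norm of multiplication by $F_{Q_1}$, restricted to this space. As an operator from $L_2(\Delta)$ to $L_2(\bR)$, this has kernel $F_{Q_1}(u)e^{2\pi i\omega u}$. The squared norm is therefore $|\Delta|$, and so $|\Delta|\le\rho$.

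On the other hand,
\[
\lambda_2(u)^n=\int_{\bR^n}\prod_{l=1}^ng(t_l)\,\prod_{l=1}^ng(t_l-u)\,d\bt
\]
is an absolutely convergent integral of elements of $V$, so it belongs to $V$. Its Fourier transform is the $n$-fold convolution of $|\hat g|^2$, which is positive on the open set $\Omega+\cdots+\Omega$. The one-dimensional Brunn--Minkowski inequality now gives
\[
n|\Omega|\le|\Omega+\cdots+\Omega|\le|\Delta|\le\rho .
\]
Finally, the rearrangement of $|\hat g|$ is supported in an interval of length $|\Omega|$. By Riesz's inequality and scaling, $\|\hat g*\hat g\|_2^2\le\gamma|\Omega|$. Hence $\lambda_4(\bo)\le\gamma|\Omega|/\rho\le2\gamma/m$. \qed

\pf{Theorem \ref{thm:all}} Sufficiency follows from Theorem \ref{thm:main}, applied to the deterministic system of translates.

Conversely, for each $m$ the set of $\Pi\in\cF$ with $p_s=\lambda_s$ for $3\le s\le m$ is compact by Lemma \ref{lem:compact}, and nonempty by Theorem \ref{thm:main}. These sets are nested, so some $\Pi$ has $p_s=\lambda_s$ for all $s\ge3$.

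There is only one such $\Pi$. Indeed, for each $t$ the power sums determine the integral of every polynomial in point evaluations against the finite measure $g(t)^4\,\Pi(dg)$ on $K$. By the Stone--Weierstrass theorem they determine this measure, and hence they determine $\Pi$ on the set $\{g(t)\ne0\}$.

Since the $\lambda_s$ are translation invariant, uniqueness shows that $\Pi$ equals each of its translates. A nonzero taper vanishes at infinity, so its translates are distinct. Thus $\Pi$ is a union, with multiplicities, of full orbits $\{g_j(\cdot-u):u\in\bZ\}$, and $\sum_j\|g_j\|_2^2=p_2(0,0)\le1$. \qed

\end{document}
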